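# THE LIMITED MEMORY CONJUGATE GRADIENT METHOD CAN LOSE ACCELERATION AFTER ONE SMALL ERROR

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limited memory conjugate gradient method of Hager and Zhang stores $m$ search directions in order to detect and repair the loss of orthogonality caused by rounding errors. We show that in the worst case, the repair can be far more harmful than the error that triggers it. The method is analyzed with an exact line search on convex quadratics of condition number at most $\kappa$, with errors in the search directions. For each fixed $m\ge4$, each admissible choice of the parameters, and all large $\kappa$, we construct a quadratic in $2m+2$ variables on which one error of relative size $O(\kappa^{-(m-1)/2})$ triggers one subspace iteration. The method then converges forever at the steepest descent rate $1-\Theta(1/\kappa)$, and it needs $\Omega(\kappa)$ iterations to reach a fixed small accuracy. The memoryless method reaches any fixed accuracy in $O(\sqrt\kappa)$ iterations, even when every direction has a relative error as large as a small multiple of $\kappa^{-2}$. We also show that errors below a small multiple of $\kappa^{-m-3}$ are harmless for memory $m$. Hence, at a fixed small accuracy, the precision that guarantees the conjugate gradient complexity is $\Theta(m\log\kappa)$ bits with memory, compared with $O(\log\kappa)$ bits without it.

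**Key words.** conjugate gradients, CG_DESCENT, limited memory, loss of orthogonality, rounding errors, lower bounds, L-BFGS

**AMS subject classifications.** 90C06, 90C20, 65F10, 65G50

## 1. Introduction.

We study how small errors affect the limited memory conjugate gradient method L-CG_DESCENT [5] when it is applied to the problem

$$\min\{\tfrac12x^TAx:\ x\in\mathbb R^n\},\tag{1.1}$$

where $A$ is symmetric with eigenvalues in $[1/\kappa,1]$. Placing the minimizer at the origin is only a translation.

Hager and Zhang motivated their method with a quadratic in 8 variables, on which rounding errors delay a nonlinear conjugate gradient code for thousands of iterations. Their remedy is to watch the span of the last $m$ search directions. If the gradient nearly falls into this span, the objective is reduced over the span until the gradient is again nearly orthogonal to it. They prove finite termination for quadratics in the absence of errors, together with global convergence theorems. Their experiments with $m=11$ show substantial gains over the memoryless method CG_DESCENT [4].

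It is natural to try to strengthen these results to a guarantee that the memory makes the method more tolerant of errors, or at least no less tolerant. We show that no such worst-case guarantee holds. Table 1.1 summarizes the results. When $m=11$, a single error of order $\kappa^{-5}$ can raise the iteration count to order $\kappa$. Without the memory, errors of order $\kappa^{-2}$ in every iteration leave it at order $\sqrt\kappa$.

TABLE 1.1. *Worst-case number of iterations to reach a fixed, sufficiently small relative accuracy as $\kappa\to\infty$, with an exact line search. Constants depend on $m$, the parameters, and the accuracy.*

| Memory | Relative error in the directions | Iterations | Theorem |
|---|---|---|---|
| none | at most $c\kappa^{-2}$ in every iteration | $O(\sqrt\kappa)$ | 4.1 |
| $m\ge1$ | at most $c\kappa^{-m-3}$ in every iteration | $O(\sqrt\kappa)$ | 4.2 |
| $m\ge4$ | at most $C\kappa^{-(m-1)/2}$ in one iteration | $\Omega(\kappa)$ | 7.1 |

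In our example, the loss of orthogonality is correctly detected, and the subspace problem may even be solved exactly. The damage occurs on the way out of the subspace. The last subspace step is carried into the next search direction as momentum, and this step can be very long. The conjugate gradient iteration has a conserved quantity which prevents it from ever discarding the excess momentum. Further conserved quantities keep the later gradients locally almost orthogonal, so the repair is never invoked again.

Our results are connected with three lines of earlier work.

* Greenbaum [3], building on Paige [11], showed that the linear conjugate gradient method in finite precision retains bounds of Chebyshev type. For these, logarithmically many bits suffice; see Musco, Musco, and Sidford [10]. Theorem 4.1 is an analogue for CG_DESCENT, included so that both methods are compared in one error model. Our lower bound shows that adding the repair step invalidates guarantees of this kind at any precision $O(\log\kappa)$ that is independent of $m$.
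* Crowder and Wolfe [1] and Powell [12] showed that a nonstandard first direction can reduce the conjugate gradient method to linear convergence on a quadratic. Our example exploits this phenomenon. Here, however, the start is the standard one, and the algorithm itself manufactures the bad direction.
* For nonquadratic objectives, Das Gupta et al. [2] give examples on which nonlinear conjugate gradient methods do no better than steepest descent. Kuruzov, Dorofeev, and Gasnikov [8] prove an asymptotic lower bound of order $\kappa/m$ iterations per digit for exact minimization over a window of length $m$. Like theirs, our slow trajectory is modeled on gradients that cycle through an orthogonal set. Those examples concern exact arithmetic, and the methods involved are optimal on quadratics. Our objective is quadratic, and the slow phase begins after only a constant reduction of the error.

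Section 2 specifies the algorithm and the errors. Section 3 collects the conserved quantities, and section 4 uses them to prove the two upper bounds. Section 5 constructs the quadratic, and section 6 follows the algorithm through the subspace. The lower bound is proved in section 7.

**Notation.** $\|\cdot\|$ is the Euclidean norm and $\|x\|_A^2=x^TAx$. For iterates $x_k$, we write $g_k=Ax_k$, $s_k=x_{k+1}-x_k$, $y_k=As_k$, and

$$\gamma_k=\|g_k\|,\qquad q_k=g_k/\gamma_k,\qquad E_k=\|x_k\|_A^2,\qquad D_k=s_k^Ty_k,\qquad v_k=s_k/D_k.$$

Note that $E_k/\kappa\le\gamma_k^2\le E_k$. A vector is $O_A(\delta)$ if its $A$-norm is $O(\delta)$.

## 2. L-CG_DESCENT with perturbed search directions.

The *parameters* of the algorithm are $\eta>0$, $0<\eta_0<\eta_1<1$, and $0<\sigma_{\min}\le\sigma_{\max}$. Each step is $s_k=\alpha_kd_k$, where $\alpha_k$ minimizes the objective along $d_k$. Consequently,

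$$g_k^Tv_k=-1,\qquad g_{k+1}^Tv_k=0,\qquad E_{k+1}=E_k-D_k.\tag{2.1}$$

With this line search, the parameter of the CG_DESCENT family drops out, and the three parts of the algorithm in [5, section 5] take the following form.

1. **Standard iteration.** The prescribed direction is $p_0=-g_0$ initially, and afterwards
$$p_{k+1}=-g_{k+1}+\max\left\{\frac{y_k^Tg_{k+1}}{d_k^Ty_k},\ \eta\frac{d_k^Tg_k}{\|d_k\|^2}\right\}d_k.\tag{2.2}$$
Let $\mathcal S_k$ be the span of $d_{k-m},\dots,d_{k-1}$, or of all previous directions if there are fewer than $m$. The algorithm moves to part 2 when
$$\operatorname{dist}\{g_k,\mathcal S_k\}\le\eta_0\|g_k\|.\tag{2.3}$$

2. **Subspace iteration.** The space $\mathcal S=\mathcal S_k$ is frozen. The columns of $Z$ form an orthonormal basis of $\mathcal S$, and a hat on a vector denotes multiplication by $Z^T$. The direction is $d_k=-ZH_k\hat g_k$. Here $H_k$ is the L-BFGS matrix [9] built from the last $m$ pairs $(\hat s_j,\hat y_j)$, starting from $\varsigma_kI$ with $\varsigma_k=\hat s_{k-1}^T\hat y_{k-1}/\|\hat y_{k-1}\|^2$. We also allow the exact solver $H_k=(Z^TAZ)^{-1}$. This part ends when $\operatorname{dist}\{g_{k+1},\mathcal S\}\ge\eta_1\|g_{k+1}\|$.

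3. **Exit step.** Before returning to part 1, one step is taken along
$$d_{k+1}=-Z(H_{k+1}-\sigma I)\hat g_{k+1}-\sigma g_{k+1}+\max\{\sigma(y_k^Tg_{k+1}-\hat y_k^T\hat g_{k+1}),\ \eta s_k^Tg_k\}\,v_k,\tag{2.4}$$
where $\sigma\in[\sigma_{\min},\sigma_{\max}]$. This combines formulas (4.3), (4.7), and (4.10) of [5].

The *memoryless method* always uses (2.2). We call (2.2) *untruncated* if the maximum is attained by the first entry. In that case,

$$p_{k+1}=-g_{k+1}+(g_{k+1}^Ty_k)v_k.\tag{2.5}$$

This happens, in particular, when $g_{k+1}^Ty_k\ge0$.

In an *$\varepsilon$-run* of either method, each standard iteration uses

$$d_k=p_k+\xi_k,\qquad\|\xi_k\|\le\varepsilon\|p_k\|,$$

and all other operations are exact. This models directions that are computed to about $\log_2(1/\varepsilon)$ bits. A run *reaches accuracy $\tau$* at iteration $k$ if $\|x_k\|_A\le\tau\|x_0\|_A$.

## 3. Quantities preserved by the standard iteration.

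Set $v_{-1}=0$, and define

$$\bar v_k=v_{k-1}-g_k/\gamma_k^2,\qquad\zeta_k=v_k-\bar v_k,\qquad J_k=E_k\|v_k\|^2,\qquad F_k=J_k+v_k^Tx_k,$$

with $F_{-1}=0$. Using (2.1), $x_k=x_{k-1}+D_{k-1}v_{k-1}$, and $g_k^Tx_k=E_k$, we obtain

$$\|\bar v_k\|^2=\|v_{k-1}\|^2+\gamma_k^{-2},\tag{3.1}$$

$$F_{k-1}=E_k\|v_{k-1}\|^2+v_{k-1}^Tx_k=E_k\|\bar v_k\|^2+\bar v_k^Tx_k.\tag{3.2}$$

Thus $F_k=F_{k-1}$ whenever $\zeta_k=0$. Since $\|x_k\|^2\le\kappa E_k$, we also have

$$|F_k-J_k|\le\sqrt{\kappa J_k}.\tag{3.3}$$

For the unperturbed method, $F_k=0$, which is an identity of Hestenes and Stiefel [6]. A large value of $F_k$ forces slow convergence.

**LEMMA 3.1.** *Suppose that $d_{k_0}$ is an untruncated standard direction without error, and that the memoryless method continues without errors. If $J_{k_0}\ge16\kappa$, then the iteration never terminates. Moreover, for all $k\ge k_0$, we have $g_{k+1}^Tg_k=0$, $\zeta_{k+1}=0$, and*

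$$\gamma_{k+1}^{-2}\le\|v_{k+1}\|^2\le\tfrac87\|v_k\|^2,\qquad E_k\ge\tfrac12E_{k_0}\left(1-2\kappa/J_{k_0}\right)^{k-k_0}.$$

*Proof.* If $d_k$ has the form (2.5), then $d_k^TAv_{k-1}=0$. So $g_{k+1}$ is orthogonal to both $v_{k-1}$ and $d_k$, and hence to $g_k$. If $g_{k+1}\ne0$, it follows that $d_{k+1}=\gamma_{k+1}^2\bar v_{k+1}$ is untruncated and $\zeta_{k+1}=0$. By induction, $F_k=F_{k_0}$, and $F_{k_0}\ge\frac34J_{k_0}$ by (3.3). The first equality in (3.2) now excludes $x_{k+1}=0$.

If $J_k<J_{k_0}/2$, then (3.3) would give $F_k<\frac34J_{k_0}$. Therefore $J_k\ge J_{k_0}/2$, and

$$\gamma_k^{-2}\le\kappa/E_k=\kappa\|v_k\|^2/J_k\le(2\kappa/J_{k_0})\|v_k\|^2.$$

By (3.1), $\|v_k\|^2\ge(1-2\kappa/J_{k_0})\|v_{k+1}\|^2$. The conclusions follow, since $E_k=J_k/\|v_k\|^2$. □

Next we consider orthogonality. Multiplying $g_k/\gamma_k^2=v_{k-1}-v_k+\zeta_k$ by $\gamma_kA$ gives

$$Aq_k=-b_{k-1}q_{k-1}+a_kq_k-b_kq_{k+1}+\gamma_kA\zeta_k,\tag{3.4}$$

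where

$$a_k=\frac{\gamma_k^2}{D_{k-1}}+\frac{\gamma_k^2}{D_k},\qquad b_k=\frac{\gamma_k\gamma_{k+1}}{D_k},$$

and terms with index $-1$ are omitted. If $|q_k^Tq_{k+1}|\le\frac12$, then

$$D_k\ge\|y_k\|^2\ge\tfrac12(\gamma_k^2+\gamma_{k+1}^2).\tag{3.5}$$

Where (3.5) holds throughout, $a_k\le4$ and $b_k\le1$.

The next lemma starts from the recurrence for inner products that is familiar from the work of Paige [11] and Simon [13].

**LEMMA 3.2.** *Let $M\ge2$, and let $q_{k_0},\dots,q_{k_1}$ be unit vectors. Suppose that $0\le b_i\le1$ and $|b_iq_i^Tq_{i+1}|\le\delta$ for $k_0\le i<k_1$, and that*

$$|a_i|\le4,\qquad\|Aq_i+b_{i-1}q_{i-1}-a_iq_i+b_iq_{i+1}\|\le\delta\qquad(k_0<i<k_1).$$

*For $r\ge1$, define $h_{i,r}=b_i\cdots b_{i+r-1}\,q_i^Tq_{i+r}$, and assume that $|h_{k_0,r}|\le\delta_0$ for $r<M$. Then, whenever the quantities are defined,*

$$|h_{i,r}|\le C\big(\delta_0+(i-k_0)\delta\big)\quad(r<M),\qquad|h_{i,M}-h_{k_0,M}|\le C\big(\delta_0+(i-k_0)\delta\big),$$

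*where $C$ depends only on $M$.*

*Proof.* Put $h_{i,0}=0$. Expand both sides of $q_{i+r}^TAq_i=q_i^TAq_{i+r}$ and multiply by $b_i\cdots b_{i+r-1}$. For $r\ge1$, $i>k_0$, and $i+r<k_1$, this shows that

$$h_{i,r+1}-h_{i-1,r+1}=(a_{i+r}-a_i)h_{i,r}+b_i^2h_{i+1,r-1}-b_{i+r-1}^2h_{i,r-1}\tag{3.6}$$

holds with an error of at most $2\delta$. When $r=1$, the two terms containing $\|q_i\|^2$ and $\|q_{i+1}\|^2$ cancel.

Let $\chi_{i,0}=0$ and $\chi_{i,1}=1$. For $r\ge2$, let $\chi_{i,r}(X)$ be the determinant of the symmetric tridiagonal matrix with diagonal $a_{i+1}-X,\dots,a_{i+r-1}-X$ and off-diagonal $b_{i+1},\dots,b_{i+r-2}$. Expansion along the last and first rows gives

$$\chi_{i,r+1}=(a_{i+r}-X)\chi_{i,r}-b_{i+r-1}^2\chi_{i,r-1},\qquad\chi_{i-1,r+1}=(a_i-X)\chi_{i,r}-b_i^2\chi_{i+1,r-1}.$$

Hence these polynomials satisfy (3.6) exactly. For $r\le M$, the polynomial $\chi_{i,r}$ has leading term $(-X)^{r-1}$ and coefficients bounded in terms of $M$. The change of basis between $\chi_{i,1},\chi_{i,2},\dots$ and the monomials is therefore bounded in both directions.

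Define a linear functional $\mathcal L_j$ on the polynomials of degree less than $\min\{M,k_1-j\}$ by $\mathcal L_j(\chi_{j,r})=h_{j,r}$. For fixed $j$ and for $i\ge j$, the differences $h_{i,r}-\mathcal L_j(\chi_{i,r})$ satisfy (3.6) up to $2\delta$. They vanish when $i=j$ or $r=0$, and they are at most $2\delta$ in magnitude when $r=1$. Summing (3.6) over $i$ and using induction on $r$, we find that they are $O(\delta)$ whenever $i+r\le j+M+1$.

Taking $i=j+1$ shows that $\mathcal L_{j+1}-\mathcal L_j$ is $O(\delta)$ on each monomial. Hence $\mathcal L_i-\mathcal L_{k_0}$ is $O((i-k_0)\delta)$ on each monomial. Finally, $\mathcal L_{k_0}$ is $O(\delta_0)$ on the monomials of degree at most $M-2$. Both $\chi_{i,r}$ with $r<M$ and $\chi_{i,M}-\chi_{k_0,M}$ have degree at most $M-2$, which completes the proof. □

The last lemma converts near orthogonality of the gradients into a statement about the test (2.3).

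**LEMMA 3.3.** *Let $k-m\le i<k$ and $R\ge1$. Suppose that*

$$|q_j^Tq_l|\le\delta,\qquad\gamma_j\|\zeta_j\|\le\delta,\qquad\gamma_j^{-1}\le R\|v_i\|\qquad\text{whenever } i<j<l\le k.$$

*Then $\operatorname{dist}\{q_k,\operatorname{span}\{d_i,\dots,d_{k-1}\}\}\ge1-CR\delta$, where $C$ depends only on $m$.*

*Proof.* We may assume that $R\delta\le1$. The span is generated by $v_i$ and the vectors

$$\tilde q_j=\gamma_j(v_{j-1}-v_j)=q_j-\gamma_j\zeta_j,\qquad i<j<k.$$

For $i<l\le k$, the vector $q_l$ is orthogonal to $v_{l-1}=v_i-\sum_{i<j<l}\tilde q_j/\gamma_j$. Hence $|q_l^Tv_i|\le2mR\delta\|v_i\|$. The Gram matrix of $v_i/\|v_i\|,\tilde q_{i+1},\dots,\tilde q_{k-1},q_k$ is therefore $I+O(R\delta)$. Its smallest eigenvalue is a lower bound for the squared distance. □

## 4. Errors that do no harm.

For $0<\tau\le\frac12$, let

$$N=N(\kappa,\tau)=\lceil6\sqrt\kappa\,\rceil\,\lceil\log_2(1/\tau)\rceil.$$

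Like the analysis of Karimi and Vavasis [7] for exact arithmetic, the following proof uses a potential in place of Chebyshev polynomials.

**THEOREM 4.1.** *There exists $c_1>0$, depending only on $\eta$, with the following property. If $\varepsilon\le c_1\tau\kappa^{-2}/\log(1/\tau)$, then every $\varepsilon$-run of the memoryless method on* (1.1) *reaches accuracy $\tau$ within $N$ iterations.*

*Proof.* Suppose that $p_k$ is untruncated; we include $k=0$ in this case. Then $g_k^Tp_k=-\gamma_k^2$, and the vectors $p_k$ and $p_k+g_k$ are $A$-orthogonal. Both therefore have $A$-norm at most $\|g_k\|_A\le\gamma_k$, and $\gamma_k\le\|p_k\|\le\sqrt\kappa\,\gamma_k$. It follows that $-g_k^Td_k=\gamma_k^2(1+O(\varepsilon\sqrt\kappa))$. For small $c_1$, this gives

$$0<\alpha_k\le\frac{2\kappa\gamma_k^2}{\|p_k\|^2},\qquad\frac1{\gamma_k}\le\|v_k\|\le\frac{2\|p_k\|}{\gamma_k^2}\le\frac{2\sqrt\kappa}{\gamma_k},\qquad v_k=\frac{p_k}{\gamma_k^2}+O(\varepsilon\sqrt\kappa\|v_k\|).\tag{4.1}$$

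Since $g_k=(p_k+g_k)-d_k+\xi_k$, we have $g_{k+1}^Tg_k=\alpha_k\xi_k^TA(p_k+g_k)+g_{k+1}^T\xi_k$. Hence

$$|g_{k+1}^Tg_k|\,\|v_k\|\le\varepsilon\|p_k\|(\alpha_k\gamma_k+\gamma_{k+1})\|v_k\|\le4\varepsilon\kappa(\gamma_k+\gamma_{k+1}).\tag{4.2}$$

The direction $p_{k+1}$ is untruncated exactly when $g_{k+1}^Ty_k\|v_k\|^2\ge-\eta$. As $\gamma_{k+1}\le\sqrt\kappa\,\gamma_k$, the left side is at least $-16\varepsilon\kappa^2$. Thus for small $c_1$, all directions are untruncated, and (4.1)–(4.2) always hold.

Let $k_1\le N$ be such that $E_{k_1}>\tau^2E_0$. For $i,j\le k_1$, we have

$$\gamma_i/\gamma_j\le\sqrt\kappa/\tau.\tag{4.3}$$

By (2.5), $p_k/\gamma_k^2=\bar v_k-(g_k^Tg_{k-1}/\gamma_k^2)v_{k-1}$. Therefore (4.1)–(4.3) yield

$$\|\zeta_k\|\le\delta\|v_k\|,\qquad|q_{k-1}^Tq_k|\le\delta\qquad(k\le k_1),\qquad\text{where }\delta=C\varepsilon\kappa^{3/2}/\tau\tag{4.4}$$

and $C$ is an absolute constant. Choose $c_1$ so that $24(N+1)\delta\le1$.

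By (3.2) and (4.4),

$$F_k-F_{k-1}\le3\delta J_k+\delta\sqrt{\kappa J_k}\le4\delta(J_k+\kappa),$$

while (3.3) gives $J_k\le2F_k+\kappa$. So $J=\max_{k\le k_1}J_k$ satisfies $J\le\kappa+(J+\kappa)/3$, that is, $J\le2\kappa$.

By (3.1) and (4.4), $\|v_k\|^2\ge\frac12\sum_{j\le k}\gamma_j^{-2}$. Let $N_0=\lceil6\sqrt\kappa\,\rceil$. If $k+N_0\le k_1$, then (3.5), the Cauchy–Schwarz inequality, and (2.1) give

$$\|v_{k+N_0}\|^2\ge\frac14\sum_{j=k}^{k+N_0-1}\frac1{D_j}\ge\frac{N_0^2}{4E_k}.$$

Consequently, $E_{k+N_0}\le8\kappa E_k/N_0^2\le E_k/4$. This rules out $k_1=N$. □

**THEOREM 4.2.** *For each $m\ge1$, there exists $c_2>0$, depending only on $m$, $\eta$, and $\eta_0$, with the following property. If $\varepsilon\le c_2\tau^4\kappa^{-m-3}$, then every $\varepsilon$-run of L-CG_DESCENT on* (1.1) *reaches accuracy $\tau$ within $N$ iterations, and does so before any subspace iteration.*

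*Proof.* For small $c_2$, Theorem 4.1 applies. It suffices to show that (2.3) fails for $k\le k_1$ along a memoryless $\varepsilon$-run, with $k_1$ as in the previous proof.

By (4.1) and (4.4), $\gamma_k\|\zeta_k\|\le2\delta\sqrt\kappa$. Apply Lemma 3.2 to (3.4) with $M=m+1$, $k_0=-1$, $b_{-1}=0$, an arbitrary unit vector $q_{-1}$, and $\delta_0=0$. We obtain $h_{i,r}=O(N\delta\sqrt\kappa)$ for $r\le m$. Since $D_l\le E_l\le\kappa\gamma_l^2$, we have, for $r<m$,

$$b_i\cdots b_{i+r-1}=\frac{\gamma_{i+r}}{\gamma_i}\prod_{l=i}^{i+r-1}\frac{\gamma_l^2}{D_l}\ge\tau\kappa^{1/2-m}.$$

Hence $q_i^Tq_{i+r}=O(N\delta\kappa^m/\tau)$ for $1\le r<m$. Lemma 3.3 with $R=\sqrt\kappa/\tau$ now gives

$$\operatorname{dist}\{q_k,\mathcal S_k\}\ge1-O\big(\varepsilon\kappa^{m+5/2}\tau^{-3}\log(1/\tau)\big).$$

This exceeds $\eta_0$ when $c_2$ is small. □

## 5. A quadratic that amplifies one error.

Fix $m\ge4$ and put $M=m+2$. The quadratic has three scales of curvature, of orders $1$, $\kappa^{-1/2}$, and $\kappa^{-1}$. The algorithm first eliminates the two larger scales. It then takes $m-1$ steps of length of order $\kappa$, each of which amplifies an error at the middle scale by a factor of order $\sqrt\kappa$.

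**The cycle.** Let $e_0,\dots,e_{M-1}$ be the coordinate vectors of $\mathbb R^M$, except that the last one is multiplied by a number $\rho\in(0,1)$. Their indices are read modulo $M$. Define

$$K=\frac18\sum_{j=0}^{M-1}(e_{j+1}-e_j)(e_{j+1}-e_j)^T,\qquad w=\frac8M\sum_{j=0}^{M-1}\frac{j\,e_j}{\|e_j\|^2}.$$

Then $0\preceq K\preceq\frac12I$, and $e_j^Tw=8j/M$ for $0\le j<M$. Direct calculation gives

$$Ke_j=\tfrac18\|e_j\|^2(2e_j-e_{j-1}-e_{j+1}),\qquad Kw=e_{M-1}-e_0,\qquad w^TKw=w^Te_{M-1}=8-\tfrac8M.\tag{5.1}$$

The kernel of $K$ is spanned by the positive vector $\sum_je_j/\|e_j\|^2$. If $\Pi$ is the orthogonal projector onto this kernel, then $\nu=w^T\Pi e_{M-1}$ is positive.

As $\rho\to0$, the direction of $w$ tends to that of $e_{M-1}$. We can therefore fix $\rho$ so that

$$\operatorname{dist}\{e_{M-1},\operatorname{span}\{w\}\}<\eta_0\|e_{M-1}\|,\tag{5.2}$$

$$\operatorname{dist}\{e_j,\operatorname{span}\{w,e_0,\dots,e_{j-1}\}\}>\eta_0\qquad(1\le j\le m).\tag{5.3}$$

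**The scales.** Let $\theta>0$ be a small number that will be fixed in section 7. Until then, $c>0$ and the constants in $O(\cdot)$ depend only on $m$ and the parameters. They do not depend on $\theta$ or $\kappa$. All assertions are made for sufficiently small $\theta$ and for $\kappa\ge2m^2\theta^{-8}$. Put

$$\mu=2m^2/\kappa,\qquad\lambda=\theta\nu\sqrt{M\mu/8},\qquad\omega=\mu/\lambda,\qquad B=K+\lambda I.$$

Since $\mu\le\theta^8$, we have $\lambda=O(\theta^5)$ and

$$\theta^2\nu\omega=\theta\sqrt{8\mu/M},\qquad\omega=O(\theta^3),\qquad\omega^2=O(\theta^2\sqrt\mu),\qquad\mu B^{-1}=\omega(\Pi+O(\lambda)).\tag{5.4}$$

**The chain.** Let $u_1,\dots,u_m$ be the coordinate vectors of $\mathbb R^m$. For $j<m$, put $r_j^\circ=u_j$ and $\pi_j^\circ=-(u_1+\dots+u_j)$. Put $r_m^\circ=\theta^2u_m$, and define

$$T=\sum_{j=1}^{m-1}(r_j^\circ-r_{j+1}^\circ)(r_j^\circ-r_{j+1}^\circ)^T+u_mu_m^T.$$

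We can write $T=(I-U)(I-U)^T$ with $U$ nilpotent and $\|U\|\le1$. So the eigenvalues of $T$ lie in $[m^{-2},4]$. Also,

$$T\pi_j^\circ=r_{j+1}^\circ-r_j^\circ,\qquad\text{and }\pi_1^\circ,\dots,\pi_{m-1}^\circ\text{ are }T\text{-orthonormal}.\tag{5.5}$$

**The matrix.** For $x=(x',x'')\in\mathbb R^M\times\mathbb R^m$, let $t(x)=x'-\theta(u_1^Tx'')w$. Define $A$ by

$$x^TAx=t(x)^TB\,t(x)+\mu\,(x'')^TTx''.\tag{5.6}$$

We identify $\mathbb R^M$ with $\mathbb R^M\times\{0\}$. The map $x\mapsto(t(x),x'')$ is $I+O(\theta)$. Hence $A=\operatorname{diag}(K,0)+O(\theta)$, and the eigenvalues of $A$ lie in $[\mu/(2m^2),1]=[1/\kappa,1]$. In terms of $\phi=Bt(x)$ and $r=\mu Tx''$, the gradient at $x$ satisfies

$$g=\big(\phi,\ r-\theta(w^T\phi)u_1\big),\qquad g^Td=\phi^Tt(d)+r^Td''.\tag{5.7}$$

For convenience, we shift the iteration counter so that the error occurs at iteration 1. The starting point then has a nonpositive index.

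**LEMMA 5.1.** *There is a starting point with $\|x_{\rm start}\|_A^2=O(1/\mu)$ from which the unperturbed algorithm reaches, in at most $M$ standard iterations, a point $x_1$ with*

$$g_1=(0,u_1),\qquad g_1\perp\mathcal S_1,\qquad d_0\parallel w,\qquad p_1=-(\theta w,u_1).$$

*Proof.* Write $w=w_1+\dots+w_\ell$, where the $w_i\ne0$ are eigenvectors of $B$ for distinct eigenvalues $\lambda_i$. Let $\mathcal W$ be their span. Define

$$\phi=\frac1\theta\sum_{i=1}^\ell\Big(\prod_{j\ne i}\frac{\lambda_j}{\lambda_j-\lambda_i}\Big)\frac{w_i}{\|w_i\|^2}.$$

The $w_i$ and the differences $\lambda_j-\lambda_i$ are determined by $K$ and $w$, so $\phi=O(1/\theta)$. Lagrange interpolation, evaluated at zero, shows that

$$\theta w^T\phi=1,\qquad w^TB^j\phi=0\quad(1\le j<\ell).\tag{5.8}$$

Let $x_1=A^{-1}(0,u_1)$ and $x_{\rm start}=x_1+(B^{-1}\phi,0)$. By (5.7) and (5.8), the starting gradient is $(\phi,0)$, and $A^j(\phi,0)=(B^j\phi,0)$ for $j<\ell$. Since $\phi$ has a nonzero component along each $w_i$, the Krylov space of order $\ell$ is $\mathcal W$.

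Without errors, the algorithm is the linear conjugate gradient method. Its $\ell$th iterate minimizes the objective over $x_{\rm start}+\mathcal W$. This minimizer is $x_1$, because $g_1\perp\mathcal W$. The last direction lies in $\mathcal W$ and is conjugate to $B^j\phi$ for $0\le j\le\ell-2$, so it is parallel to $w$ by (5.8). The next direction has the form $-g_1+\beta w$ and is conjugate to $w$, which forces $\beta=-\theta$.

Finally, $\|x_{\rm start}\|_A^2=\phi^TB^{-1}\phi+\mu^{-1}u_1^TT^{-1}u_1=O(1/\mu)$ by (5.4). □

We now choose the error. To describe the stored directions, put $\bar d_0=w$ and $\bar d_j=d_j/\sqrt\mu$ for $1\le j<m$, and let $G_{ij}=\bar d_i^TA\bar d_j$.

**LEMMA 5.2.** *There is an error $\xi_1=O(\theta\omega^{m-1})$ such that, with $\xi_2=\dots=\xi_{m-1}=0$, the test* (2.3) *fails at $x_1,\dots,x_{m-1}$, and the following hold.*

(a) *$g_m=\theta e_{M-1}+O(\theta^2)$ and $E_m\ge\theta^4/(8\mu)$.*

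(b) *$A\bar d_1=O(\sqrt\mu)$ and $\|\bar d_1\|\ge1/\sqrt\mu$.*

(c) *$G_{00}=8-8/M+O(\theta)$, $G_{jj}=1+O(\theta)$ for $j\ge1$, and $G_{ij}=O(\theta\sqrt\mu)$ for $i\ne j$.*

(d) *$g_m^T\bar d_0=\theta(8-8/M)$, $g_m^T\bar d_1=\theta\sqrt{8/M}+O(\theta^2)$, and $g_m^T\bar d_j=O(\theta^2)$ for $j\ge2$.*

*Proof.* We prescribe the first block of $g_m$ and solve for the error by a fixed point argument.

*Step 1: the equations.* Let $\phi_j,r_j$ be the quantities in (5.7) at $x_j$. Write $t_j=t(d_j)$, $\pi_j=d_j''$, and $\alpha_j=\bar\alpha_j/\mu$. We seek an error of the form $\xi_1=(t_1,0)$, which is consistent because $t(p_1)=0$. The boundary data are

$$\phi_1=0,\qquad r_1=u_1,\qquad\pi_1=-u_1,\qquad\phi_m=\theta e_{M-1}.$$

For $1\le j<m$, the exact line search and the gradient update are expressed by

$$\bar\alpha_j^2\,\pi_j^TT\pi_j+\bar\alpha_j\,r_j^T\pi_j+\mu\,\phi_{j+1}^TB^{-1}(\phi_{j+1}-\phi_j)=0,\tag{5.9}$$

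$$t_j=\frac\mu{\bar\alpha_j}B^{-1}(\phi_{j+1}-\phi_j),\qquad r_{j+1}=r_j+\bar\alpha_jT\pi_j.\tag{5.10}$$

For $2\le j<m$, the untruncated direction update is expressed by

$$\beta_{j-1}=\frac{g_j^T(g_j-g_{j-1})}{-g_{j-1}^Td_{j-1}},\qquad\pi_j=-g_j''+\beta_{j-1}\pi_{j-1},\tag{5.11}$$

$$\phi_j=-t_j+\beta_{j-1}t_{j-1}+\theta(u_1^Tg_j'')w.\tag{5.12}$$

*Step 2: existence.* Let $R\ge1$ satisfy $R\omega\le1$, and put $R_j=\theta(R\omega)^{m-j}$. Take arbitrary vectors $\phi_2,\dots,\phi_{m-1}$ with $\|\phi_j\|\le R_j$. Compute all the other quantities in order of increasing $j$ from (5.7) and (5.9)–(5.11), taking the root of (5.9) near 1. We claim that

$$\begin{gathered}r_j=r_j^\circ+O(R_{j-1})\quad(j\le m),\\ \beta_{j-1}=1+O(R_j),\quad\pi_j=\pi_j^\circ+O(R_j),\quad\bar\alpha_j=1+O(R_j),\quad t_j=O(R_j/R)\quad(j<m),\end{gathered}\tag{5.13}$$

with constants independent of $R$; the estimate for $\beta_{j-1}$ refers to $j\ge2$.

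The proof is by induction on $j$. The estimate for $r_j$ gives $g_j=(0,u_j)+O(R_j)$, and then (5.11) gives the estimates for $\beta_{j-1}$ and $\pi_j$. By (5.5) and $\omega R_{j+1}=R_j/R$, the coefficients of (5.9) are within $O(R_j)$ of those of $\bar\alpha^2-\bar\alpha$. Thus (5.9) has a simple root $1+O(R_j)$, which depends continuously on the data. The estimates for $t_j$ and $r_{j+1}$ follow from (5.10) and (5.5).

Since $u_1^Tg_j''=O(R_j)$ for $2\le j<m$, the right side of (5.12) has norm at most $C(R^{-1}+\theta)R_j$, where $C\ge1$ is independent of $R$. Fix $R=2C$. For small $\theta$, the right sides of (5.12) define a continuous map from the product of the balls $\|\phi_j\|\le R_j$ into itself. By Brouwer's theorem, this map has a fixed point.

At the fixed point, all of (5.9)–(5.12) hold. Since $\beta_{j-1}>0$, there is no truncation. We have obtained a sequence of standard iterations whose only error is $\xi_1=(t_1,0)=O(\theta\omega^{m-1})$.

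For $j<m$, we have $g_j=(0,u_j)+O(\theta)$ and $\mathcal S_j\subset\mathbb R^M\times\operatorname{span}\{\pi_1,\dots,\pi_{j-1}\}$. By (5.13), $\operatorname{dist}\{q_j,\mathcal S_j\}=1-O(\theta)$, so (2.3) fails.

Next, $r_m=\theta^2u_m+O(\theta^4)$ and $E_m\ge\|r_m\|^2/(4\mu)$. Together with (5.7), this proves (a). Part (b) follows from $Ad_1=\mu y_1/\bar\alpha_1$ and $\pi_1=-u_1$.

*Step 3: the leading loss of conjugacy.* By (5.10) and (5.4), $t_{m-1}=\theta\omega\Pi e_{M-1}+O(\theta^2\omega)$. By (5.12), $\phi_{m-1}=-t_{m-1}+O(\theta^2\omega)$. Therefore

$$\psi:=\theta w^T\phi_{m-1}=-\theta^2\omega(\nu+O(\theta))=-\theta\sqrt{8\mu/M}\,(1+O(\theta)).\tag{5.14}$$

Since $R_{m-2}=O(\omega^2)$, relations (5.7) and (5.13) give

$$g_{m-1}=(\phi_{m-1},\ u_{m-1}-\psi u_1)+O(\omega^2),\qquad g_{m-2}=(0,u_{m-2})+O(\omega^2),\qquad-g_{m-2}^Td_{m-2}=1+O(\omega^2).$$

Both $\phi_{m-1}$ and $\psi$ are $O(\omega)$. Because $m\ge4$, the vectors $u_1,u_{m-2},u_{m-1}$ are mutually orthogonal. It follows that $\beta_{m-2}=1+O(\omega^2)$, and so

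$$\pi_{m-1}=\pi_{m-1}^\circ-\psi\pi_1^\circ+O(\omega^2).\tag{5.15}$$

For $1\le i\le j<m$, equations (5.6) and (5.10) yield

$$G_{ij}=t_i^T(\phi_{j+1}-\phi_j)/\bar\alpha_j+\pi_i^TT\pi_j.$$

If $i\le m-2$, then $t_i$ and $\pi_i-\pi_i^\circ$ are $O(\omega^2)$. By (5.5) and (5.15), we conclude that

$$G_{jj}=1+O(\omega),\qquad G_{1,m-1}=-\psi+O(\omega^2),\qquad G_{ij}=O(\omega^2)\ \text{ for all other }1\le i<j.\tag{5.16}$$

In addition, $G_{00}=w^TBw$, and $G_{0j}=\sqrt\mu\,w^T(\phi_{j+1}-\phi_j)/\bar\alpha_j=O(\theta\sqrt\mu)$ for $j\ge1$. With (5.1), (5.4), and (5.14), this proves (c).

The first assertion of (d) follows from $g_m^Tw=\phi_m^Tw$ and (5.1). For $i\ge1$, the condition $g_{i+1}^Td_i=0$ gives

$$g_m^T\bar d_i=\sum_{j=i+1}^{m-1}\alpha_jd_j^TA\bar d_i=\frac1{\sqrt\mu}\sum_{j=i+1}^{m-1}\bar\alpha_jG_{ij}.$$

The remaining assertions of (d) follow from (5.14), (5.16), and $\omega^2=O(\theta^2\sqrt\mu)$. □

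## 6. Entering and leaving the subspace.

No further errors are made. Since $w\in\mathcal S_m$, Lemma 5.2(a) and (5.2) show that the test (2.3) holds at $x_m$. The algorithm enters the subspace $\mathcal S=\operatorname{span}\{\bar d_0,\dots,\bar d_{m-1}\}$.

Let $z\in\mathcal S$ be the step to the exact minimizer over $x_m+\mathcal S$. It is determined by $\bar d_i^TAz=-g_m^T\bar d_i$ for all $i$. By Lemma 5.2(c) and (d),

$$z=-\theta\big(w+\sqrt{8/M}\,\bar d_1\big)+O_A(\theta^2).$$

Using (5.1), Lemma 5.2(b) and (c), and $\|\cdot\|\le\sqrt\kappa\,\|\cdot\|_A$, we deduce that

$$Az=\theta(e_0-e_{M-1})+O(\theta^2),\qquad\|z\|_A^2=8\theta^2+O(\theta^3),\qquad\|z\|\ge c\theta/\sqrt\mu.\tag{6.1}$$

The component along $\bar d_1$ barely changes the gradient, but it makes the step long.

**LEMMA 6.1.** *With either subspace solver, the algorithm leaves $\mathcal S$ after one iteration, and $s_m=z+O_A(\theta^3)$. Moreover,*

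$$g_{m+1}=\theta e_0+O(\theta^2),\qquad y_m=\theta(e_0-e_{M-1})+O(\theta^2),\qquad D_m=8\theta^2+O(\theta^3).\tag{6.2}$$

*The exit direction satisfies*

$$d_{m+1}/\sigma=-g_{m+1}+(g_{m+1}^Ty_m)v_m+\Delta,\qquad\Delta\in\mathcal S,\quad\Delta=O_A(\theta^3),\quad g_{m+1}^T\Delta=O(\theta^6).\tag{6.3}$$

*Proof.* Put $\hat A=Z^TAZ$. In this proof, operator norms and adjoints refer to the inner product defined by $\hat A$. Since $s_0,\dots,s_m\in\mathcal S$, we have $\hat y_j=\hat A\hat s_j$ for $0\le j\le m$. Let

$$Q_j=I-\hat s_j\hat s_j^T\hat A/(\hat s_j^T\hat A\hat s_j)$$

be the orthogonal projector that annihilates $\hat s_j$. A BFGS update of a matrix $H$ with the pair $(\hat s_j,\hat y_j)$ replaces $I-H\hat A$ by $Q_j(I-H\hat A)Q_j$. For the L-BFGS solver and $k=m,m+1$, we therefore have

$$I-H_k\hat A=V_k(I-\varsigma_k\hat A)V_k^*,\qquad V_k=Q_{k-1}\cdots Q_{k-m}.\tag{6.4}$$

By Lemma 5.2(c), the normalized vectors $\hat s_0,\dots,\hat s_{m-1}$ form a basis with Gram matrix $I+O(\theta\sqrt\mu)$. The factors $Q_0,\dots,Q_{j-1}$ change the $j$th basis vector by $O(\theta\sqrt\mu)$, and $Q_j$ annihilates that basis vector. Hence $\|V_m\|=O(\theta\sqrt\mu)$. Since $\varsigma_m\le\kappa=O(1/\mu)$, equation (6.4) gives $\|I-H_m\hat A\|=O(\theta^2)$. This estimate is trivial for the exact solver.

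Since $\hat g_m=-\hat A\hat z$, it follows that $d_m=z+O_A(\theta^3)$. The line search minimizes $\|\alpha d_m-z\|_A$, so $s_m=z+O_A(\theta^3)$ as well. Now (6.1) and Lemma 5.2(a) give (6.2). Also,

$$\hat g_{m+1}=\hat A(\hat s_m-\hat z)=O(\theta^3),$$

so the exit condition holds at $x_{m+1}$.

By (2.3), $\|\hat g_m\|\ge c\theta$. Hence $\|\hat y_m\|\ge c\theta$, and $\varsigma_{m+1}=D_m/\|\hat y_m\|^2=O(1)$. By (6.4), $\|H_{m+1}\hat A\|=O(1)$, which again is trivial for the exact solver. Therefore $ZH_{m+1}\hat g_{m+1}=O_A(\theta^3)$.

Finally, $y_m^Tg_{m+1}=\theta^2+O(\theta^3)$ and $\hat y_m^T\hat g_{m+1}=O(\theta^4)$. So the first entry of the maximum in (2.4) is positive, while the second is negative. This gives the form (6.3) with

$$\Delta=Z\hat g_{m+1}-\sigma^{-1}ZH_{m+1}\hat g_{m+1}-(\hat y_m^T\hat g_{m+1})v_m.$$

Each term lies in $\mathcal S$ and is $O_A(\theta^3)$; for the last term we use $\|v_m\|_A=D_m^{-1/2}=O(1/\theta)$. Since $\Delta\in\mathcal S$, we have $g_{m+1}^T\Delta=(s_m-z)^TA\Delta=O(\theta^6)$. □

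From $x_{m+2}$ on, consider the sequence generated by the memoryless method without errors. We will show in section 7 that (2.3) never holds along this sequence, so that it is also the sequence generated by L-CG_DESCENT. The gradients first travel once around the cycle.

**LEMMA 6.2.** *For $0\le j\le M+1$ and $k=m+1+j$,*

$$g_k=\theta e_j+O(\theta^2),\qquad y_{k-1}=\theta(e_j-e_{j-1})+O(\theta^2),\qquad D_{k-1}=8\theta^2+O(\theta^3).\tag{6.5}$$

*The direction $d_{m+2}$ is untruncated, $E_{m+2}\ge c\theta^4/\mu$, and $J_{m+2}\ge c\theta^2\kappa^2$.*

*Proof.* The case $j=0$ is (6.2). Suppose that (6.5) holds for some $j$. Then $g_k^Ty_{k-1}=\theta^2\|e_j\|^2+O(\theta^3)>0$, so there is no truncation. Thus $d_k$ is a positive multiple of

$$d=-g_k+(g_k^Ty_{k-1})v_{k-1}+\Delta_k,$$

where $\Delta_{m+1}=\Delta$ and $\Delta_k=0$ for $k>m+1$. By (5.1), (6.3), and $A=\operatorname{diag}(K,0)+O(\theta)$,

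$$\begin{aligned}Ad&=-Ag_k+\frac{g_k^Ty_{k-1}}{D_{k-1}}\,y_{k-1}+O(\theta^3)=\tfrac18\theta\|e_j\|^2(e_{j+1}-e_j)+O(\theta^2),\\ d^TAd&=g_k^TAg_k-\frac{(g_k^Ty_{k-1})^2}{D_{k-1}}+O(\theta^3)=\tfrac18\theta^2\|e_j\|^4+O(\theta^3),\\ -g_k^Td&=\theta^2\|e_j\|^2+O(\theta^3).\end{aligned}$$

The exact step along $d$ is $8/\|e_j\|^2+O(\theta)$, and this gives (6.5) for $j+1$.

Since $v_k=d/(-g_k^Td)$ and $\|\Delta\|=O(\theta^3/\sqrt\mu)$, the same calculation shows that

$$v_k=(1+O(\theta))v_{k-1}+O(1/\theta)+O(\theta/\sqrt\mu)\qquad(k=m+1,m+2).$$

By (6.1) and Lemma 6.1, $\|v_m\|\ge c/(\theta\sqrt\mu)$. A bound of the same form therefore holds for $\|v_{m+2}\|$. Lastly, $E_{m+2}=E_m-O(\theta^2)\ge c\theta^4/\mu$ by Lemma 5.2(a). Multiplying these estimates gives the bound for $J_{m+2}$. □

## 7. The lower bound.

In the statements of this section, iterations are again counted from the starting point $x_0$.

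**THEOREM 7.1.** *Fix $m\ge4$ and the parameters of section* 2. *There exist positive constants $c$, $C$, and $\kappa_0$ such that the following holds for every $\kappa\ge\kappa_0$. There are a problem* (1.1) *of dimension $2m+2$, a starting point, and a run of L-CG_DESCENT with an exact line search, such that*

(i) *only one search direction is perturbed, and its relative error is at most $C\kappa^{-(m-1)/2}$;*

(ii) *exactly one subspace iteration is performed;*

(iii) *for all $k\ge0$,*
$$\|x_k\|_A\ge c\exp(-Ck/\kappa)\,\|x_0\|_A.$$

*In particular, at least $(\kappa/C)\log(c/\tau)$ iterations are needed to reach accuracy $\tau$. The same problem, starting point, and error serve for both the L-BFGS subspace solver and the exact subspace solver.*

*Proof.* We use the construction and the shifted counter of sections 5 and 6. Let $k_0=m+2$. Since $\kappa\ge\theta^{-8}$, Lemma 6.2 gives $J_{k_0}\ge16\kappa$ for small $\theta$. So Lemma 3.1 applies. We first show that (2.3) fails for every $k\ge k_0$.

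Suppose that $m+2\le k\le2m+1$, and put $j=k-m-1$, so that $1\le j\le m$. Then

$$\mathcal S_k\subset\operatorname{span}\{w,\ d_1,\dots,d_{m-1},\ g_{m+1}/\theta,\dots,g_{k-1}/\theta\}.$$

By (5.13) and (6.5), these spanning vectors are within $O(\theta)$ of the fixed, linearly independent vectors

$$w,\quad(0,\pi_1^\circ),\dots,(0,\pi_{m-1}^\circ),\quad e_0,\dots,e_{j-1}.$$

Also, $q_k=e_j+O(\theta)$. By (5.3), $\operatorname{dist}\{q_k,\mathcal S_k\}>\eta_0$ for small $\theta$.

For the later iterations, apply Lemma 3.2 starting at $k_0$, with $k_1$ arbitrarily large. By Lemma 3.1, (3.4), and (3.5), its hypotheses hold with $\delta=0$. By (6.5),

$$h_{k_0,r}=O(\theta)\quad(1\le r<M),\qquad h_{k_0,M}=\prod_{j=1}^{M}\frac{\|e_j\|\,\|e_{j+1}\|}8+O(\theta)=\rho^28^{-M}+O(\theta).$$

Therefore, uniformly for all $i\ge k_0$, we have $h_{i,r}=O(\theta)$ for $r<M$, and $h_{i,M}\ge\frac12\rho^28^{-M}$. Since every $b_l$ is at most 1, we have $b_i\cdots b_{i+r-1}\ge h_{i,M}$ for $r\le M$. It follows that

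$$q_i^Tq_{i+r}=O(\theta)\qquad(i\ge k_0,\ 1\le r<M).$$

For $k\ge2m+2$, apply Lemma 3.3 with $i=k-m\ge k_0$. By Lemma 3.1, we may take $R=(8/7)^{m/2}$. We obtain $\operatorname{dist}\{q_k,\mathcal S_k\}\ge1-O(\theta)>\eta_0$, uniformly in $k$.

Now fix $\theta$ small enough for all the preceding arguments, and set $\kappa_0=2m^2\theta^{-8}$. From here on, constants may depend on $\theta$. We have proved (ii). Since $\|p_1\|\ge1$ and $\omega=O(\kappa^{-1/2})$, Lemma 5.2 gives (i).

By Lemmas 5.1 and 6.2, $E_{k_0}\ge c\|x_{\rm start}\|_A^2$ and $2\kappa/J_{k_0}\le\min\{C/\kappa,\frac18\}$. Lemma 3.1 then gives (iii) from iteration $k_0$ on. For the earlier iterations, (iii) follows because $E_k$ is decreasing. □

*Remark.* The order of the rate in (iii) is the worst possible for error-free standard iterations. The coefficient of $d_k$ in (2.2) lies between zero and the value that minimizes $\|p_{k+1}\|_A$. Hence $\|p_k\|_A\le\gamma_k$, and such an iteration has $D_k=\gamma_k^4/\|p_k\|_A^2\ge E_k/\kappa$. The run in Theorem 7.1 thus converges at the rate $1-\Theta(1/\kappa)$. Without the error, it would terminate in at most $2m+2$ iterations.

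*Remark.* Theorem 7.1 remains true if the stored directions are discarded after the exit direction has been formed, since this only makes the later spaces $\mathcal S_k$ smaller.

To express the results in terms of precision, let $\varepsilon_m(\kappa,\tau)$ be the supremum of those $\varepsilon$ for which every $\varepsilon$-run with memory $m$, on every problem (1.1), reaches accuracy $\tau$ within $N(\kappa,\tau)$ iterations. The memoryless method corresponds to $m=0$.

**COROLLARY 7.2.** *Fix $m\ge4$ and the parameters. There exists $\tau_0>0$ such that, for each fixed $\tau\in(0,\tau_0]$ and as $\kappa\to\infty$,*

$$\frac{m-1}2\log_2\kappa-O(1)\ \le\ \log_2\frac1{\varepsilon_m(\kappa,\tau)}\ \le\ (m+3)\log_2\kappa+O(1),$$

*whereas*

$$\log_2\frac1{\varepsilon_0(\kappa,\tau)}\le2\log_2\kappa+O(1).$$

*The lower bound remains valid if $N$ is replaced by any iteration budget that is $o(\kappa)$.*

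*Proof.* The two upper bounds are Theorems 4.2 and 4.1. For the lower bound, take $\tau_0=\frac12\min\{1,c\}$, with $c$ from Theorem 7.1. The run in that theorem needs at least $(\kappa/C)\log2$ iterations to reach accuracy $\tau$. □

In particular, let $m\ge6$, fix $\tau\le\tau_0$, and take $\kappa$ large. Then the error in Theorem 7.1 is within the tolerance of Theorem 4.1. On the same quadratic, from the same starting point, and with the same error, the method takes $O(\sqrt\kappa)$ iterations with the memory switched off and $\Omega(\kappa)$ iterations with it switched on.

## 8. Conclusions.

The finite termination result of [5] cannot be extended to an $O(\sqrt\kappa)$ iteration bound under direction errors of size $\kappa^{-a}$ with $a$ independent of the memory. For memory $m\ge4$, an exact line search, and a fixed small accuracy, the critical exponent lies between $(m-1)/2$ and $m+3$. We have not closed this gap, which is asymptotically a factor of two. No fixed choice of the thresholds $\eta_0$ and $\eta_1$ avoids the lower bound, and neither does an exact solution of the subspace problem.

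These are worst-case statements. The error is chosen adversarially, and the constants in the construction deteriorate rapidly with $m$. The results therefore do not conflict with the good average performance reported in [5]. They concern the algorithm as specified in [5, section 5], without additional restarts. In our example, a restart along the negative gradient with an empty memory, at any time after the exit, would restore finite termination. This points to the momentum term in the exit direction (2.4) as the part of the method to modify if a worst-case guarantee is desired.

## REFERENCES

[1] H. Crowder and P. Wolfe, *Linear convergence of the conjugate gradient method*, IBM J. Res. Develop., 16 (1972), pp. 431–433.

[2] S. Das Gupta, R. M. Freund, X. A. Sun, and A. Taylor, *Nonlinear conjugate gradient methods: Worst-case convergence rates via computer-assisted analyses*, arXiv:2301.01530, 2023.

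[3] A. Greenbaum, *Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences*, Linear Algebra Appl., 113 (1989), pp. 7–63.

[4] W. W. Hager and H. Zhang, *A new conjugate gradient method with guaranteed descent and an efficient line search*, SIAM J. Optim., 16 (2005), pp. 170–192.

[5] W. W. Hager and H. Zhang, *The limited memory conjugate gradient method*, SIAM J. Optim., 23 (2013), pp. 2150–2168.

[6] M. R. Hestenes and E. Stiefel, *Methods of conjugate gradients for solving linear systems*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 409–436.

[7] S. Karimi and S. A. Vavasis, *A unified convergence bound for conjugate gradient and accelerated gradient*, arXiv:1605.00320, 2016.

[8] I. Kuruzov, I. Dorofeev, and A. Gasnikov, *Forgetting matters: When subspace optimization accelerates without the strong convexity parameter*, arXiv:2611.00727, 2026.

[9] D. C. Liu and J. Nocedal, *On the limited memory BFGS method for large scale optimization*, Math. Program., 45 (1989), pp. 503–528.

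[10] C. Musco, C. Musco, and A. Sidford, *Stability of the Lanczos method for matrix function approximation*, arXiv:1708.07788, 2017.

[11] C. C. Paige, *Accuracy and effectiveness of the Lanczos algorithm for the symmetric eigenproblem*, Linear Algebra Appl., 34 (1980), pp. 235–258.

[12] M. J. D. Powell, *Some convergence properties of the conjugate gradient method*, Math. Program., 11 (1976), pp. 42–49.

[13] H. D. Simon, *The Lanczos algorithm with partial reorthogonalization*, Math. Comp., 42 (1984), pp. 115–142.
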